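# A Short Proof for Learning on Vertically Partitioned Data with Distributed Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the attributes of a database belong to different owners, a joint statistic has to be computed and privatized with no party seeing whole records. For polynomial statistics, Bao et al. proposed the *Skellam Quantization Mechanism* (SQM). Their main result is that SQM is Rényi differentially private against the server and against each client, and that its error tends to that of the centralized Gaussian mechanism. Its proof imports a privacy theorem for Skellam noise, which in turn rests on sharp estimates for Bessel functions. Is this machinery needed?**

**We show that it is not. Nonnegativity of one conditional variance gives an inequality for Skellam probabilities, and applying that inequality twice gives the privacy bound. The proof is self-contained and recovers the stated constants exactly. It also covers every real Rényi order $\alpha>1$, whereas the imported theorem covers integer orders.**

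## I. Introduction

In vertical federated learning (VFL), several clients hold different columns of one database. Secure multiparty computation (MPC) lets them evaluate a function without exchanging their columns, and differential privacy (DP) limits what the result discloses. SQM [1] combines the two for polynomial functions. The clients scale and round the data and the coefficients, evaluate the rounded polynomial under MPC, and each add a share of integer-valued Skellam noise. The main result of [1] is its Lemma 4, together with the accompanying privacy-utility trade-off. We restate both as Theorem 1.

**Challenges in the existing proof.** The argument in [1] has two parts.

1. *Quantization.* The rounding error of a power is bounded by binomial expansion, through four one-sided estimates. This is extended by induction to monomials, and then adapted to polynomials with rounded coefficients.

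2. *Noise.* The harder part is delegated to Agarwal, Kairouz and Liu [2, Theorem 3.5]. They start from two-sided bounds on Bessel ratios, obtained in [3] by analyzing Riccati equations. They then prove an estimate comparing the two bounding functions, and bound a product of Bessel ratios by cases on the signs of the indices.

**Our objective.** This is the simplest complete proof of the stated bounds that we know of. We replace both parts with direct arguments that use no result of [1]–[3] and no fact about Bessel functions.

### A. Our solution

**Quantization.** After down-scaling, each term of the polynomial is a product of at most $\lambda+1$ bounded factors, where $\lambda$ is the degree. Rounding moves each factor slightly, whether it is a coefficient or an attribute. Changing one factor at a time handles all polynomials at once.

**Noise injection.** Let $p_k$ be the Skellam probabilities. We show that the privacy loss $\log(p_k/p_{k+s})$ is at most $s\,h(k)$ plus a term that depends only on $s$, for an explicit function $h$. It then remains to bound the moment generating function of $h$. The same inequality does this too, because the shifted probabilities sum to one.

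## II. Preliminaries

**Rényi differential privacy.** For $\alpha>1$, the Rényi divergence is
$$D_\alpha(P\,\|\,Q)=\frac1{\alpha-1}\log \mathbb E_{P}\big[(dP/dQ)^{\alpha-1}\big].$$
A mechanism is $(\alpha,\tau)$-RDP if its outputs on any two neighboring databases have divergence at most $\tau$ [4]. The divergence adds over independent coordinates and does not increase under post-processing [4].

We may also condition on a variable $W$ that has the same law under both databases. Indeed, $e^{(\alpha-1)D_\alpha}$ for the pair ($W$, output) is the average of its conditional values. A bound valid for every value of $W$ therefore holds for the pair.

The centralized benchmark is the Gaussian mechanism. For $\mathcal L_2$ sensitivity $S$, it achieves $(\alpha,\tau)$-RDP with variance $\alpha S^2/(2\tau)$ per coordinate [4].

**Skellam noise.** $\mathrm{Sk}(\mu)$ is the law of $U-V$ for independent $U,V\sim\mathrm{Pois}(\mu)$, and $\mathrm{Sk}^d(\mu)$ has $d$ independent such coordinates. The law $\mathrm{Sk}(\mu)$ is symmetric, has variance $2\mu$, and gives every integer positive mass. Parameters add under independent sums. Since $i\Pr[U=i]=\mu\Pr[U=i-1]$, every $g\ge0$ satisfies
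$$\mathbb E[U g(U)]=\mu\,\mathbb E[g(U+1)].\tag{1}$$

## III. Problem Formulation

The database $\mathbf X$ has $m$ records $\mathbf x\in\mathbb R^n$, each with $\|\mathbf x\|_2\le c$. There are $n\ge2$ clients, and client $j$ holds column $j$. A server wants $F(\mathbf X)=\sum_{\mathbf x\in\mathbf X}f(\mathbf x)$, where $f:\mathbb R^n\to\mathbb R^d$ is a polynomial of degree $\lambda\ge1$. Each coordinate of $f$ is thus a sum of terms $a\,x[j_1]\cdots x[j_r]$ with $0\le r\le\lambda$, where indices may repeat.

Let $N$ be the total number of terms, and let $A$ be the maximum of $c$ and all the $|a|$. Put
$$S=\max_{\|\mathbf x\|_2\le c}\|f(\mathbf x)\|_2,\qquad L=N(\lambda+1)(A+1)^\lambda .$$

**The mechanism** [1, Algorithm 3]. To *round* $v$ is to output $\lfloor v+\xi\rfloor$, with a fresh coin $\xi$ uniform on $[0,1)$. Given a scaling parameter $\gamma\ge1$ and a noise parameter $\mu>0$, SQM runs as follows.

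1. For each term of degree $r$ with coefficient $a$, round $\gamma^{\lambda+1-r}a$ to $\hat a$. This gives a public integer polynomial $\hat f$.
2. Each client $j$ rounds $\gamma x[j]$ to $\hat x[j]$ in every record, and independently samples $\mathbf Z_j\sim\mathrm{Sk}^d(\mu/n)$.
3. The clients compute $\hat{\mathbf y}=\sum_{\mathbf x\in\mathbf X}\hat f(\hat{\mathbf x})+\sum_j\mathbf Z_j$ under MPC.
4. The server outputs $\tilde{\mathbf y}=\hat{\mathbf y}/\gamma^{\lambda+1}$.

### A. Privacy Requirements

As in [1], the parties are semi-honest, and MPC is a black box that reveals only its output.

- The server observes $\hat f$ and $\hat{\mathbf y}$. For *server-observed* RDP, neighboring databases differ by adding or removing a record.
- Client $j$ also observes her own coins and $\mathbf Z_j$. She knows $m$, so for *client-observed* RDP, neighboring databases differ by replacing a record.

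We bound the divergence of the client's observations for every replacement. No mechanism can hide her own input column from her. When the two databases agree on that column, appending it to her observations is post-processing and preserves the bound.

## IV. Proposed Proof

**Theorem 1** (Privacy and utility of SQM). *Let $\alpha>1$ be real, and set*
$$\Delta_2=\gamma^{\lambda+1}S+\gamma^\lambda L,\qquad \Delta_1=\min(\Delta_2^2,\sqrt d\,\Delta_2).$$

*(i) SQM satisfies $(\alpha,\tau_{\rm server})$ server-observed RDP and $(\alpha,\tau_{\rm client})$ client-observed RDP, where*
$$\tau_{\rm server}=\frac{\alpha\Delta_2^2}{4\mu}+\frac{3\Delta_1}{4\mu},\qquad 
\tau_{\rm client}=\frac{\alpha n\Delta_2^2}{(n-1)\mu}+\frac{3n\Delta_1}{2(n-1)\mu}.$$

*(ii) Rounding contributes an error of norm at most $mL/\gamma$ to $\tilde{\mathbf y}$. If $\mu$ is chosen so that $\tau_{\rm server}=\tau$, then as $\gamma\to\infty$ with $f,c,m,\alpha,\tau$ fixed,*
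$$\mathbb E\|\tilde{\mathbf y}-F(\mathbf X)\|_2^2\le d\cdot\frac{\alpha S^2}{2\tau}+O(1/\gamma).$$

Part (i) is Lemma 4 of [1], with the $o(\gamma^{\lambda+1})$ term in $\Delta_2$ made explicit. The leading term in (ii) is the mean squared error of the centralized Gaussian mechanism.

### A. Quantization

**Lemma 1** (Rounding error). *For every record $\mathbf x$ and every outcome of the coins,*
$$\|\gamma^{-(\lambda+1)}\hat f(\hat{\mathbf x})-f(\mathbf x)\|_2\le L/\gamma .$$
*Consequently, $\|\hat f(\hat{\mathbf x})\|_2\le\Delta_2$ and $\|\hat f(\hat{\mathbf x})\|_1\le\Delta_1$.*

*Proof.* In $\gamma^{-(\lambda+1)}\hat f(\hat{\mathbf x})$, the term $a\,x[j_1]\cdots x[j_r]$ becomes
$$\frac{\hat a}{\gamma^{\lambda+1-r}}\cdot\frac{\hat x[j_1]}{\gamma}\cdots\frac{\hat x[j_r]}{\gamma}.$$
Each factor has moved by at most $1/\gamma$, and has absolute value at most $A+1$ before and after. Replacing the factors one at a time changes the product by at most $(\lambda+1)(A+1)^\lambda/\gamma$. Summing over the $N$ terms gives the first bound, and the triangle inequality gives the second. The third holds because every $\mathbf v\in\mathbb Z^d$ has $\|\mathbf v\|_1\le\min(\|\mathbf v\|_2^2,\sqrt d\,\|\mathbf v\|_2)$. □

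### B. Noise Injection

Let $Z=U-V\sim\mathrm{Sk}(\mu)$ and $p_k=\Pr[Z=k]$. Define
$$h(k)=\operatorname{arsinh}\frac{k}{2\mu}.$$
The function $h$ is odd and $\frac1{2\mu}$-Lipschitz.

**Lemma 2** (Privacy loss). *For all integers $k$ and $s$,*
$$\log\frac{p_k}{p_{k+s}}\le s\,h(k)+\frac{s^2+|s|}{4\mu}.\tag{2}$$

*Proof.* Applying (1) to $U$, and then to both $U$ and $V$, gives
$$u:=\mathbb E[U\mid Z=k]=\mu\,\frac{p_{k-1}}{p_k},\qquad \mathbb E[UV\mid Z=k]=\mu^2 .$$
Given $Z=k$, we have $UV=U^2-kU$. The conditional variance of $U$ is nonnegative, so $\mu^2\ge u^2-ku$. Dividing by $2\mu u$ yields $\frac12\big(\frac u\mu-\frac\mu u\big)\le\frac k{2\mu}$. The left side is $\sinh\log(u/\mu)$, so
$$\log\frac{p_{k-1}}{p_k}\le h(k)\qquad\text{for every }k\in\mathbb Z.\tag{3}$$
For $s\ge0$, telescoping gives
$$\log\frac{p_k}{p_{k+s}}\le\sum_{i=1}^s h(k+i)\le\sum_{i=1}^s\Big(h(k)+\frac i{2\mu}\Big),$$
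which is (2). Both sides of (2) are unchanged by $(k,s)\mapsto(-k,-s)$, so it also holds for $s<0$. □

**Lemma 3** (Divergence of a shift). *For $\mathbf Z\sim\mathrm{Sk}^d(\mu)$, $\mathbf s\in\mathbb Z^d$ and real $\alpha>1$,*
$$D_\alpha(\mathbf s+\mathbf Z\,\|\,\mathbf Z)\le\frac{\alpha\|\mathbf s\|_2^2+3\|\mathbf s\|_1}{4\mu}.$$

*Proof.* Both sides add over coordinates, so take $d=1$. The function $K(t)=\log\mathbb E\,e^{t h(Z)}$ is even by symmetry and convex by Hölder's inequality. For an integer $\ell\ge0$, inequality (2) with shift $-\ell$ reads
$$p_k\,e^{\ell h(k)}\le p_{k-\ell}\,e^{\ell(\ell+1)/(4\mu)}.$$
Summing over $k$ gives $4\mu K(\ell)\le\ell(\ell+1)$. For real $t$, write $|t|=\ell+\theta$ with $0\le\theta<1$. By convexity,
$$4\mu K(t)\le(1-\theta)\ell(\ell+1)+\theta(\ell+1)(\ell+2)=(\ell^2+2\ell\theta)+(\ell+2\theta)\le t^2+2|t| .$$
Now use (2) again, with shift $s$:
$$\begin{aligned}
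D_\alpha(s+Z\,\|\,Z)&=\frac1{\alpha-1}\log\sum_k p_k\Big(\frac{p_k}{p_{k+s}}\Big)^{\alpha-1}
\le\frac{s^2+|s|}{4\mu}+\frac{K((\alpha-1)s)}{\alpha-1}\\
&\le\frac{s^2+|s|}{4\mu}+\frac{(\alpha-1)s^2+2|s|}{4\mu}=\frac{\alpha s^2+3|s|}{4\mu}.\qquad\square
\end{aligned}$$

### C. Proof of Theorem 1

**Privacy.** Run SQM on two neighboring databases, using the same coins for the coefficients and for corresponding rows. The coins of an added row go unused in the smaller database. The coins are independent of the data and the noise, so we may condition on all of them.

For the server, the noiseless sums then differ by $\mathbf s=\pm\hat f(\hat{\mathbf x})$ for a single record, and the noise is $\mathrm{Sk}^d(\mu)$. Lemmas 1 and 3 give $\tau_{\rm server}$.

For client $j$, condition on $\mathbf Z_j$ as well. The remaining noise is $\mathrm{Sk}^d(\frac{n-1}n\mu)$. The sums differ by $\mathbf s=\hat f(\hat{\mathbf x})-\hat f(\hat{\mathbf x}')$, so $\|\mathbf s\|_2\le2\Delta_2$ and $\|\mathbf s\|_1\le2\Delta_1$. Lemma 3 bounds the divergence by
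$$\frac{n(4\alpha\Delta_2^2+6\Delta_1)}{4(n-1)\mu}=\tau_{\rm client}.$$

**Privacy-utility trade-off.** By Lemma 1, $\tilde{\mathbf y}-F(\mathbf X)$ is a rounding error of norm at most $mL/\gamma$, plus the independent centered noise $\gamma^{-(\lambda+1)}\sum_j\mathbf Z_j$. With $\mu=(\alpha\Delta_2^2+3\Delta_1)/(4\tau)$,
$$\mathbb E\|\tilde{\mathbf y}-F(\mathbf X)\|_2^2\le\frac{m^2L^2}{\gamma^2}+\frac{2\mu d}{\gamma^{2\lambda+2}}
\le\frac{m^2L^2}{\gamma^2}+\frac d{2\tau}\left(\alpha\Big(S+\frac L\gamma\Big)^2+\frac{3\sqrt d\,(S+L/\gamma)}{\gamma^{\lambda+1}}\right).$$
The right side is $d\alpha S^2/(2\tau)+O(1/\gamma)$. □

## V. Applications

The proof of Theorem 1 is complete. Here we show that it also handles two special cases treated separately in [1].

### A. One-Dimensional Monomials

For a single monomial with coefficient $1$, Algorithm 1 of [1] skips Step 1 and divides by $\gamma^\lambda$. The proof of Lemma 1, without the coefficient factor, gives $|\gamma^{-\lambda}f(\hat{\mathbf x})-f(\mathbf x)|\le L/\gamma$. Section IV-C then applies with $\Delta_1=\Delta_2=\gamma^\lambda S+\gamma^{\lambda-1}L$. This recovers Lemmas 2 and 3 and Corollary 1 of [1], without the hypothesis $\gamma\ge100\lambda$.

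### B. Principal Component Analysis

**VFL algorithm.** Take $c=1$ and $f(\mathbf x)=(x[i]x[j])_{i\le j}$. Skip Step 1 and divide by $\gamma^2$. The server arranges the result as a symmetric matrix $\tilde{\mathbf C}$ and returns the matrix $\tilde{\mathbf V}$ of its top $k$ orthonormal eigenvectors. Let $\mathbf V$ be the corresponding matrix for $\mathbf X^T\mathbf X$.

**Corollary 1** (Privacy and utility). *Let $0<\epsilon\le\log(1/\delta)$, $b=\sqrt{\log(1/\delta)}/\epsilon$, $\gamma\ge\sqrt n$ and $\mu=49\gamma^4b^2$. The algorithm satisfies $(\epsilon,\delta)$ server-observed DP. If $1\le m\le\gamma b$, then with probability at least $1-2e^{-n}$,*
$$\|\mathbf X\tilde{\mathbf V}\|_F^2\ge\|\mathbf X\mathbf V\|_F^2-230\,k\sqrt n\,b .$$

This is the centralized rate of [5], as in Lemma 6 of [1]. That lemma asks informally for $\gamma\gg n$, whereas our explicit condition on $\gamma$ also involves $m$. The proof is standard and appears in the Appendix.

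## VI. Related Work

**Privacy of Skellam noise.** The mechanism and the form of Theorem 1 are due to Bao et al. [1]. Valovich and Aldà [6] introduced Skellam noise for DP, and obtained a scalar $(\epsilon,\delta)$ guarantee from the ratio bound (3) and a tail estimate.

The closest work to ours is [2], which also compares with a shifted Skellam law and uses that its mass is one. Its authors remark that the classical two-sided ratio bounds lead to the Gaussian guarantee plus $O(\Delta_1/\mu)$. They work with the sharper bounds of [3], and obtain a minimum of two overhead terms. Theorem 1 uses only the term $3\Delta_1/(4\mu)$, and we do not reprove the other. An analysis with a different leading constant appears in [7]. Table I compares these results.

TABLE I: Bounds on $4\mu\,D_\alpha(s+Z\,\|\,Z)$.

| Source | Bound | Orders |
|---|---|---|
| [2], term used in [1] | $\alpha s^2+3\lvert s\rvert$ | integers $\alpha\ge2$ |
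| [7] | $(1.09\alpha+0.91)s^2$ | $1<\alpha<1+2\mu/\lvert s\rvert$ |
| Lemma 3 | $\alpha s^2+3\lvert s\rvert$ | all real $\alpha>1$ |

**Ratio bounds.** Inequality (3) is classical: in Bessel notation it is a bound of Amos [8]. The conditional law behind our derivation is the Bessel distribution of Yuan and Kalbfleisch [9], and its two moment identities are known (see [10, Lemma 2.1]). As we recall, the idea of reading a ratio bound off its variance is also in [9]. Shvets [11, Lemma B.1] uses Poisson integration by parts to bracket Skellam likelihood ratios in the shuffle model.

**Sub-Gaussian scores.** The function $h$ plays the role of the score of a smooth density. In the continuous setting, Altschuler and Chewi [12] connect sub-Gaussianity of the score with Rényi bounds for shifts. We recall the argument that proves this sub-Gaussianity by integrating a quadratic Taylor bound as due to Negrea [13]. Lemma 3 is a lattice version of that argument. Our contribution is to observe that the one-sided bound (3), taken on all of $\mathbb Z$, supplies the Taylor-type inequality (2), and that (2) alone gives the exact constants of Theorem 1 at every real order $\alpha>1$.

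## VII. Conclusion

We have proved the privacy and utility guarantees of SQM from a perturbation bound for products and one inequality for Skellam probabilities. It would be interesting to obtain the second overhead term of [2] by an equally short argument.

## Appendix

*Proof of Corollary 1.* Treat records as row vectors and put $\bar{\mathbf x}=\hat{\mathbf x}/\gamma$. Then $\|\bar{\mathbf x}-\mathbf x\|_2\le\sqrt n/\gamma\le1$, so $\|f(\hat{\mathbf x})\|_2\le\|\hat{\mathbf x}\|_2^2\le4\gamma^2$.

For privacy, take $\alpha=1+2\log(1/\delta)/\epsilon$, so that $\alpha+3\le6\epsilon b^2$. The argument of Section IV-C, with $\Delta_2=4\gamma^2$ and $\Delta_1\le\Delta_2^2$, gives
$$\tau_{\rm server}\le4(\alpha+3)\gamma^4/\mu\le\epsilon/2.$$
Since $(\alpha,\tau)$-RDP implies $\big(\tau+\frac{\log(1/\delta)}{\alpha-1},\delta\big)$-DP [4, Proposition 3], the privacy claim follows.

For utility, let $\|\cdot\|$ denote the spectral norm and let $\mathbf G$ be the symmetric noise matrix. Then
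$$\mathbf H:=\tilde{\mathbf C}-\mathbf X^T\mathbf X=\sum_{\mathbf x\in\mathbf X}(\bar{\mathbf x}^T\bar{\mathbf x}-\mathbf x^T\mathbf x)+\mathbf G/\gamma^2 .$$
Each summand has norm at most $(\|\bar{\mathbf x}\|_2+\|\mathbf x\|_2)\|\bar{\mathbf x}-\mathbf x\|_2\le3\sqrt n/\gamma$. The sum therefore has norm at most $3b\sqrt n$.

For a unit vector $\mathbf v$, we have $\mathbf v\mathbf G\mathbf v^T=\sum_{i\le j}w_{ij}G_{ij}$ with $|w_{ij}|\le1$ and $\sum w_{ij}^2\le2$. These $G_{ij}$ are independent, and $\mathbb E\,e^{tG_{ij}}=e^{2\mu(\cosh t-1)}\le e^{2\mu t^2}$ for $|t|\le1$. The hypotheses give $\mu\ge n$, so the Chernoff bound at $t=\sqrt{n/\mu}$ yields
$$\Pr\big[|\mathbf v\mathbf G\mathbf v^T|>8\sqrt{n\mu}\big]\le2e^{-4n}.$$
There is a set of at most $9^n$ unit vectors over which $\|\mathbf M\|\le2\max|\mathbf v\mathbf M\mathbf v^T|$ for every symmetric $\mathbf M$ [14, Lemmas 5.2 and 5.4]. By a union bound, with probability at least $1-2e^{-n}$ we have $\|\mathbf G\|\le16\sqrt{n\mu}=112\gamma^2b\sqrt n$, and hence $\|\mathbf H\|\le115\,b\sqrt n$.

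Finally, $\operatorname{tr}(\tilde{\mathbf V}^T\tilde{\mathbf C}\tilde{\mathbf V})\ge\operatorname{tr}(\mathbf V^T\tilde{\mathbf C}\mathbf V)$ by the choice of $\tilde{\mathbf V}$. As in [5], replacing $\tilde{\mathbf C}$ by $\mathbf X^T\mathbf X$ changes each side by at most $k\|\mathbf H\|$. Thus $\|\mathbf X\tilde{\mathbf V}\|_F^2\ge\|\mathbf X\mathbf V\|_F^2-2k\|\mathbf H\|$, which is the claim. □
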